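# A Short Proof of the Hamming Regret Bound for Probabilistic Label Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label tree estimates the probability of a label by multiplying node estimates along a path. Jasinska & Dembczyński (2015) showed that thresholding these products at 1/2 gives Hamming regret at most $\sqrt{2R}$, where $R$ is the logistic regret of the nodes, summed along each path and averaged over labels. We prove this bound, with the same constant and for every finite tree, by one telescoping sum. From any better classifier we construct explicit competitors for the node estimators and add up the loss they save. The proof uses no divergence or conditional label probability, and its only analytic ingredient is $\cosh\beta\le e^{\beta^2/2}$. It also yields the optimal form of the bound. For completeness, we prove the companion bound for BR-trees as well.

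## 1. Introduction

When a problem has very many labels, evaluating one classifier per label is expensive. A label tree reduces this cost by discarding whole groups of labels at once. One then needs to know that accurate node classifiers give an accurate multi-label classifier. Jasinska & Dembczyński (2015) established this under Hamming loss for two reductions, probabilistic trees (PT) and BR-trees. Their main result, Theorem 4.1, bounds the Hamming regret of PT with threshold 1/2 by the logistic regret of its nodes.

In this paper we give a direct proof of that theorem. The regret of a node estimator is, by definition, at least the loss saved by any competitor. Suppose that PT has Hamming regret $r$. Along each path we multiply the odds of the node estimates by suitable factors, so that the savings telescope on every single example. What remains has mean at least $r^2/2$, which proves the theorem.

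Earlier analyses compare estimated probabilities with true ones. Beygelzimer et al. (2009) do this for multi-class trees under squared loss, and their bound grows with the depth. Wydmuch et al. (2018) and Jasinska-Kobus et al. (2020) treat multi-label trees with general strongly proper composite losses. They bound the error of a label probability by a weighted sum of square roots of node regrets. Collecting these terms under one root by Cauchy–Schwarz can cost the square root of the depth, so this does not directly give Theorem 4.1.

The simplest earlier approach we know that avoids this cost uses the chain rule for Kullback–Leibler divergence and Pinsker's inequality, as Dembczyński et al. (2016) do for multi-class trees. The text of Jasinska & Dembczyński (2015) available to us omits the proofs, so we compare our argument with this approach in Section 4.

Our proof draws on several known ideas. Certifying excess loss by a perturbation whose size equals an observed advantage is familiar from boosting and from the calibration bounds of Błasiok et al. (2023). Futami et al. (2026) decompose utility residuals along the paths of a multi-class tree and decrease the log loss by changing the logits of one node at a time. Our perturbation changes a whole path. It is an exponential tilt, as in the variational formula of Donsker & Varadhan (1975), written node by node as a Doob $h$-transform. Our contribution is the observation that this tilt proves the entire regret bound in one calculation.

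Section 2 fixes the losses and Section 3 the tree notation. Section 4 contains the proof for PT, Section 5 treats BR-trees, and Section 6 concludes.

## 2. Problem statement

Let $P$ be any distribution of pairs $(\boldsymbol x,\boldsymbol y)\in\mathcal X\times\{0,1\}^m$. All functions are measurable, logarithms are natural, and $\mathbb E$ without a subscript refers to $P$. A classifier $\boldsymbol h:\mathcal X\to\{0,1\}^m$ has Hamming risk

$$
L_H(\boldsymbol h,P)=\frac1m\sum_{i=1}^m P\big(y_i\ne h_i(\boldsymbol x)\big).
$$

Let $\boldsymbol h^*$ be a Bayes classifier, that is, a minimizer of this risk. The Hamming regret is $\mathrm{reg}_H(\boldsymbol h,P)=L_H(\boldsymbol h,P)-L_H(\boldsymbol h^*,P)$. For bits $a,b,y$ we have $[\![y\ne a]\!]-[\![y\ne b]\!]=(b-a)(2y-1)$, and therefore

$$
\mathrm{reg}_H(\boldsymbol h,P)=\frac1m\sum_{i=1}^m\mathbb E\big[(h_i^*-h_i)(2y_i-1)\big]. \tag{1}
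$$

Here and below we suppress the argument $\boldsymbol x$.

The logistic loss takes values in $[0,\infty]$ and is given by $\ell(1,q)=-\log q$ and $\ell(0,q)=-\log(1-q)$. For a distribution $D$ of pairs $(\boldsymbol x,z)$ with $z\in\{0,1\}$, the logistic regret of an estimator $q:\mathcal X\to[0,1]$ is

$$
\mathrm{reg}_{\log}(q,D)=\mathbb E_D\,\ell(z,q)-\inf_{q':\mathcal X\to[0,1]}\mathbb E_D\,\ell(z,q'). \tag{2}
$$

The infimum is at most $\log2$, so the difference is always defined.

## 3. Label Tree Classifiers

Let $T$ be a finite rooted tree whose leaves are the $m$ labels. It need not be binary or balanced. We write $\rho$ for the root, $N$ for the set of internal nodes, $\mathrm{pa}(j)$ for the parent of node $j$, and $L(j)$ for the leaves of the subtree rooted at $j$. The set $\mathrm{Path}(i)$ consists of the nodes from $\rho$ to leaf $i$, including both ends.

A label tree classifier starts at the root and performs a test in each node it visits. It moves on to the children of a node only when the test succeeds. Label $i$ is thus predicted exactly when all tests on $\mathrm{Path}(i)$ succeed.

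## 4. Probabilistic Trees

Put $z_j=\max_{i\in L(j)}y_i$ for each node $j$, and $z_{\mathrm{pa}(\rho)}=1$. Then

$$
z_{\mathrm{pa}(j)}\,z_j=z_j. \tag{3}
$$

Node $j$ carries an estimator $q_j:\mathcal X\to[0,1]$, trained on the examples with $z_{\mathrm{pa}(j)}=1$. Let $\pi_j=P(z_{\mathrm{pa}(j)}=1)$, and let $P_j$ be the distribution of $(\boldsymbol x,z_j)$ given this event. If $\pi_j=0$, we take the regret of the node to be zero.

The test in a node asks whether the product of the estimates collected so far is at least 1/2. These products cannot increase along a path, so

$$
\mathrm{PT}_i=\Big[\!\!\Big[\prod_{j\in\mathrm{Path}(i)}q_j\ge\tfrac12\Big]\!\!\Big]. \tag{4}
$$

Define the average path regret and its weighted version by

$$
\mathrm{reg}_{\log}(q,P_T)=\frac1m\sum_{i=1}^m\sum_{j\in\mathrm{Path}(i)}\mathrm{reg}_{\log}(q_j,P_j),
\qquad
W=\frac1m\sum_{i=1}^m\sum_{j\in\mathrm{Path}(i)}\pi_j\,\mathrm{reg}_{\log}(q_j,P_j).
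$$

The bound of Jasinska & Dembczyński (2015) is the outer inequality in the following theorem.

**Theorem 4.1.** *For every distribution $P$, label tree $T$ and node estimators $q_j$, the classifier (4) satisfies*

$$
\mathrm{reg}_H(\mathrm{PT},P)\le\sqrt{2W}\le\sqrt{2\,\mathrm{reg}_{\log}(q,P_T)}.
$$

*Proof.* The second inequality holds because $\pi_j\le1$. For the first, write $r=\mathrm{reg}_H(\mathrm{PT},P)$ and let $\beta\ge0$. Fix a label $i$ and number its path $1,\dots,d$ from the root, so that $z_0=1$ and $z_d=y_i$. Define the following functions of $\boldsymbol x$:

$$
s=h_i^*-\mathrm{PT}_i,\qquad
w_j=1+(e^{2\beta s}-1)\,q_{j+1}\cdots q_d\quad(0\le j\le d).
$$

Each $w_j$ lies between $1$ and $w_d=e^{2\beta s}$, so $\log w_j$ is bounded.

Since $w_{j-1}=q_jw_j+(1-q_j)$, we obtain an estimator $q'_j$ with values in $[0,1]$ by setting

$$
q'_j=\frac{q_jw_j}{w_{j-1}},\qquad 1-q'_j=\frac{1-q_j}{w_{j-1}}.
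$$

Taking logarithms gives $\ell(z_j,q_j)=\ell(z_j,q'_j)+z_j\log w_j-\log w_{j-1}$, also when the losses are infinite. Use $q'_j$ as a competitor in (2). By (3),

$$
\sum_{j=1}^d\pi_j\,\mathrm{reg}_{\log}(q_j,P_j)
\ \ge\ \sum_{j=1}^d\mathbb E\big[z_j\log w_j-z_{j-1}\log w_{j-1}\big]
=\mathbb E\big[2\beta s\,y_i-\log w_0\big]. \tag{5}
$$

By (4), $s=1$ implies $q_1\cdots q_d<\frac12$, and $s=-1$ implies $q_1\cdots q_d\ge\frac12$. In both cases, and trivially when $s=0$,

$$
w_0\le\tfrac12\big(1+e^{2\beta s}\big)\le e^{\beta s}\cosh\beta .
$$

So (5) is at least $\beta\,\mathbb E[s(2y_i-1)]-\log\cosh\beta$. Averaging over $i$ and using (1), we get

$$
W\ge\beta r-\log\cosh\beta. \tag{6}
$$

Finally, $\cosh\beta\le e^{\beta^2/2}$ holds term by term in the power series, because $(2k)!\ge2^kk!$. Taking $\beta=r$ in (6) gives $W\ge r^2/2$. ∎

The competitor $q'_j$ multiplies the odds of $q_j$ by $w_j$, which moves the estimate towards the Bayes decision for label $i$. Different labels may use different competitors in the same node. This is allowed because the bound counts a node once for each path through it.

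One might instead define the node regret by averaging its conditional value $\delta_j(\boldsymbol x)$ over the original distribution of $\boldsymbol x$. The theorem covers this convention too, since

$$
\pi_j\,\mathrm{reg}_{\log}(q_j,P_j)=\mathbb E[z_{\mathrm{pa}(j)}\delta_j]\le\mathbb E[\delta_j].
$$

For comparison, we recall the divergence argument, adapted to this setting. Fix $\boldsymbol x$ and a path. Let $p_j=P(z_j=1\mid z_{j-1}=1,\boldsymbol x)$ and $\eta_j=p_1\cdots p_j$, and put $\hat\eta=q_1\cdots q_d$. Let $\mu$ and $\hat\mu$ be the laws of $(z_1,\dots,z_d)$ generated by the $p_j$ and by the $q_j$. Identifying a probability with its Bernoulli law, one has

$$
\mathrm{reg}_{0/1}(\mathrm{PT}_i\mid\boldsymbol x)^2
\le4(\eta_d-\hat\eta)^2
\le2\,\mathrm{KL}(\eta_d\|\hat\eta)
\le2\,\mathrm{KL}(\mu\|\hat\mu)
=2\sum_{j=1}^d\eta_{j-1}\mathrm{KL}(p_j\|q_j).
$$

The four steps are the plug-in bound, Pinsker's inequality, the data-processing inequality and the chain rule. One then identifies the divergences with conditional logistic regrets and applies Jensen's inequality over instances and labels. This also gives the weighted bound, so we do not claim the weights as new.

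Our proof can be viewed as a dual of this argument, but it invokes none of these results and does not prove them as intermediate steps. Identity (3) and the definition of regret take the place of the divergence calculus. Since (5) is linear in the data distribution, averaging needs no inequality. The proof does not even use the form of the Bayes classifier or the fact that logistic loss is proper.

A different choice of $\beta$ gives the optimal bound. For $r\in[0,1]$ let

$$
\psi(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r),
$$

with $0\log0=0$. This is the $\psi$-transform of binary logistic loss in the sense of Bartlett et al. (2006).

**Corollary 4.2.** *In the setting of Theorem 4.1, $\psi(\mathrm{reg}_H(\mathrm{PT},P))\le W$. For every tree and every $r\in[0,1]$, there are a distribution and node estimators with $\mathrm{reg}_H(\mathrm{PT},P)=r$ and $W=\mathrm{reg}_{\log}(q,P_T)=\psi(r)$.*

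*Proof.* In (6) take $\beta=\operatorname{artanh}r$, or let $\beta\to\infty$ if $r=1$. The right side becomes $\psi(r)$.

For equality, let $\boldsymbol y$ be independent of $\boldsymbol x$, equal to all ones with probability $(1-r)/2$ and to all zeros otherwise. Set $q_\rho=1/2$ and $q_j=1$ in all other nodes. Then PT predicts all ones and has Hamming regret $r$. The root has logistic regret $\psi(r)$, and all other nodes have regret zero. ∎

Since $\psi(r)=r^2/2+O(r^4)$, the constant 2 in Theorem 4.1 cannot be lowered for any tree.

The same example shows that our one analytic ingredient is itself contained in the theorem. Applied to the example, the theorem says that $\psi(r)\ge r^2/2$. For $r=\tanh\beta$ with $\beta\ge0$, this gives back

$$
\log\cosh\beta=\beta r-\psi(r)\le\beta r-r^2/2\le\beta^2/2 .
$$

## 5. BR-trees

The second bound of Jasinska & Dembczyński (2015) follows from a counting argument. We include it for completeness and claim no novelty for it.

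In a BR-tree each node $j$ carries a classifier $h_j:\mathcal X\to\{0,1\}$. The leaves alone form the binary relevance classifier $\mathrm{BR}_i=h_i$, while the tree predicts $\mathrm{BRT}_i=\prod_{j\in\mathrm{Path}(i)}h_j$. Put $v_i=1$ in each leaf, and for $n\in N$ put

$$
v_n=\sum_{c:\ \mathrm{pa}(c)=n}v_ch_c .
$$

An example is positive for node $n$ when $v_n>0$, and it then has weight $v_n$. The weighted false negatives, averaged over the number of labels, are therefore

$$
\mathrm{WFN}(h,N)=\frac1m\sum_{n\in N}\mathbb E\big[v_n(1-h_n)\big].
$$

**Theorem 5.1.** *For every distribution $P$, label tree $T$ and node classifiers $h_j$,*

$$
\mathrm{reg}_H(\mathrm{BRT},P)\le\mathrm{WFN}(h,N)+\mathrm{reg}_H(\mathrm{BR},P).
$$

*Proof.* Unrolling the recursion gives $v_\rho h_\rho=\sum_i\mathrm{BRT}_i$. Every node except the root has exactly one parent, so

$$
\sum_{n\in N}v_n(1-h_n)
=\sum_{j\ne\rho}v_jh_j-\sum_{n\in N}v_nh_n
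=\sum_{i=1}^m h_i-v_\rho h_\rho
=\sum_{i=1}^m(\mathrm{BR}_i-\mathrm{BRT}_i).
$$

Since $\mathrm{BRT}_i\le\mathrm{BR}_i$, the last sum counts the labels on which the two classifiers disagree. Each disagreement raises the Hamming loss by at most $1/m$. Taking expectations and subtracting the Bayes risk proves the claim. ∎

## 6. Conclusions

We proved the Hamming regret bound for probabilistic trees with threshold 1/2 by giving each node on a path an explicit competitor and summing the logistic loss saved. The proof works for every finite tree and distribution, and changing one parameter gives the optimal bound. The cancellation in (5) relies on the logarithm, so for other strongly proper losses one should still use the analysis of Jasinska-Kobus et al. (2020).
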